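# Learning orthogonal functions without negative transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical priors that pull regression functions towards orthogonality are meant to switch themselves off when the functions are not orthogonal. We ask when this can be guaranteed: when is the posterior mean never worse than separate least-squares fits, whatever the true functions and the noise level? We consider $r$ tasks with common inputs, Gaussian noise of known variance and a kernel expansion with at least $r$ terms. The prior is a fixed function of the inner products along the edges of a graph without isolated vertices.

A nonconstant prior with this property exists if and only if the graph has a subgraph of minimum degree at least three. If one penalty weight is shared by all edges, a suitable hyperprior exists if and only if every degree is at least three and no component is the complete graph $K_4$. For mutual orthogonality this means five or more tasks. With independent weights it never exists.

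For mutually orthogonal tasks and small noise, we construct a homogeneous prior with Gaussian and Gamma full conditionals that is harmless under every quadratic loss. As $r$ grows, it saves a quarter of the $r(r-1)/2$ degrees of freedom saved by exact constraints. The quarter is optimal among homogeneous matrix superharmonic priors of this form, and no homogeneous prior of this form that is harmless under every quadratic loss saves a half.

*Keywords:* Function estimation; Orthogonality constraints; Negative transfer; Stein effect; Superharmonic priors

## 1. Introduction

Multi-task learning reduces estimation error by exploiting a relation among several unknown functions. If the relation is false, the joint estimate may be worse than the separate ones. This is known as negative transfer.

Scampicchio, Bisiacco and Pillonetto [1] take the relation to be orthogonality. They add to kernel regression a penalty on the squared inner products of selected pairs of tasks, and learn its weights by Gibbs sampling. Each pair may have its own weight, or all pairs may share one. The data should drive the weights down when orthogonality fails. In their test on twenty non-orthogonal functions this nearly happens: the mean fit is 76.62, against 77.59 for single-task estimation.

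This paper asks whether the loss can be removed altogether. Can the prior be chosen so that promoting orthogonality never hurts? If so, how much can it still help?

### 1.1. Related work

**Orthogonality priors.** Besides [1], priors for nearly orthogonal functions are developed in [2,3]. Negative transfer in multi-task kernel regression with quadratic penalties is analyzed in [4]. We know of no finite-sample domination result for a prior that promotes orthogonality.

**Shrinkage estimation.** Stein [5] showed that superharmonic priors give estimators of a normal mean that are never worse than least squares. He also identified the role of the square root of the marginal density. Brown [6] connected the absence of this effect in two dimensions with recurrence. Mixtures of priors allow shrinkage towards several targets under one fixed loss [7,8], and shrinkage towards nonlinear restrictions is treated asymptotically in [9].

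The closest work is by Matsuda and Strawderman [10]. They introduce matrix superharmonicity and prove that it gives minimaxity for all linear functionals at once. Their examples shrink towards zero or towards low rank, and their determinant priors need more tasks than basis functions. The sufficient condition in our Proposition 1(a) is their criterion, specialized to priors that depend on inner products. Our results concern when such priors exist and how strong they can be. We also use the symmetrization argument of Motzkin and Straus [11].

### 1.2. Contribution

Counting constraints suggests an answer. Shrinking towards a linear subspace of codimension $M\ge3$ can save $M-2$ degrees of freedom at no cost in total squared error, and three tasks already give three constraints. For orthogonality priors this count is misleading.

In the model of Section 2, we determine exactly which constraint graphs admit a harmless prior. We do so for general priors and for both hierarchical models of [1] (Theorem 2). For a shared weight, the modification consists in changing the shape parameter of one Gamma update. On regular graphs, the largest shape that gives a matrix superharmonic prior depends only on the degree and the clique number (Theorem 1).

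For mutual orthogonality this modification saves only $r/2-2$ degrees of freedom at small noise. We construct a different prior that saves $(r-1)(r-9)/8$ when $r\ge10$. We also prove the upper bound $(r-1)^2/8$ for all homogeneous matrix superharmonic priors on the inner products (Theorems 3 and 4).

The risk comparisons use a flat prior on the expansion coefficients. With a proper smoothness prior no domination is possible, and we prove instead an inequality that holds for every data set. Unlike [1], we keep the noise variance and the smoothness parameter fixed.

### 1.3. Outline

Section 2 states the problem. Section 3 reduces it to a differential inequality and describes two families of priors with their samplers. Section 4 contains the main theorems, and Section 5 evaluates them on examples.

## 2. Problem statement

The $r$ tasks are observed at common inputs:
$$y_{li}=f_i(x_l)+e_{li},\qquad l=1,\dots,n,\quad i=1,\dots,r,$$
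with independent noises $e_{li}\sim\mathcal N(0,\sigma^2)$. They belong to the span $\mathcal V\subset L^2$ of $N$ linearly independent kernel sections, where $r\le N\le n$.

Fix an $L^2$-orthonormal basis of $\mathcal V$ and identify $f_i$ with its coefficient vector, so that $\langle f_i,f_j\rangle=f_i^\top f_j$. Let $F=(f_1,\dots,f_r)\in\mathbb R^{N\times r}$. We assume that the $n\times N$ matrix $\Phi$ of basis values at the inputs has rank $N$. The squared kernel norm is $f_i^\top\Omega f_i$, with $\Omega\succ0$. None of the conditions below depends on the kernel or on the inputs.

For a smoothness parameter $\gamma\ge0$, the single-task posteriors are $\mathcal N(\hat f_i,C)$, where
$$C=(\sigma^{-2}\Phi^\top\Phi+\gamma\Omega)^{-1},\qquad \hat f_i=\sigma^{-2}C\Phi^\top Y_i .$$
For $\gamma=0$, $\hat f_i$ is the least-squares estimate and $\hat f_i\sim\mathcal N(f_i,C)$.

The pairs believed to be orthogonal are the edges of a graph $\Gamma$ on $\{1,\dots,r\}$ without isolated vertices. It has edge set $\mathcal E$, $M$ edges and degrees $d_i$. Put
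$$G(F)=(f_i^\top f_j)_{ij\in\mathcal E}\in\mathbb R^{\mathcal E}.$$

A *coupling* is a positive function $\psi$ on $\mathbb R^{\mathcal E}$, defined up to null sets and independent of $\sigma$, such that $\pi=\psi\circ G$ and $\log\pi$ are integrable against every nondegenerate Gaussian law. The multi-task posterior is the single-task posterior multiplied by $\pi$ and normalized. Its mean is denoted by $\tilde F$.

Integrating out the weights in the two models of [1] gives
$$\psi(g)=\int e^{-\lambda|g|^2/2}\,\nu(d\lambda)\qquad\text{(shared weight)},\tag{1}$$
$$\psi(g)=\prod_{e\in\mathcal E}\int e^{-\lambda g_e^2/2}\,\nu_e(d\lambda)\qquad\text{(independent weights)}.\tag{2}$$
We allow arbitrary nonzero measures on $[0,\infty)$, finite or not. In both models $\psi(g)\ge c\,e^{-|g|^2/c}$ for some $c>0$. Hence $\psi$ is a coupling as soon as the posterior is always proper.

**Definition.** A coupling is *harmless* if, for $\gamma=0$ and all $\sigma>0$, $F$ and $v\in\mathbb R^N$,
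$$\mathbb E_F\sum_i\big(v^\top(\tilde f_i-f_i)\big)^2\le\mathbb E_F\sum_i\big(v^\top(\hat f_i-f_i)\big)^2=r\,v^\top Cv.\tag{3}$$
It is *$L^2$-harmless* if the same comparison holds for the total error $\sum_i\|\tilde f_i-f_i\|_{L^2}^2$. It is *contractive* if, for all $\gamma\ge0$, $\sigma>0$, $v$ and data $Y$,
$$\sum_i\big(v^\top(\tilde f_i-\hat f_i)\big)^2+\sum_i\operatorname{Var}(v^\top f_i\mid Y)\le r\,v^\top Cv,\tag{4}$$
where the variances refer to the multi-task posterior.

Inequality (3) covers every quadratic loss applied equally to all tasks: the error at a point, in $L^2$, or in the kernel norm. For $\gamma>0$, $\hat F$ is the unique Bayes estimator under a proper prior, so no different estimator is uniformly as good. Inequality (4) is the substitute in that case. It says that any squared displacement from the regularization network is paid for by at least an equal reduction in posterior variance.

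## 3. Methodology

### 3.1. Posterior identities

Let $\varphi_C$ be the density of $r$ independent $\mathcal N(0,C)$ columns, and let $m=\pi*\varphi_C$. Write $\partial_{i,v}$ for the derivative with respect to the $i$-th column in direction $v$, and put $\Delta_v=\sum_i\partial_{i,v}^2$. Matrix superharmonicity in the sense of [10] corresponds to $\Delta_v\pi\le0$ for all $v$.

Differentiating under the integral gives, with $w=Cv$,
$$v^\top(\tilde f_i-\hat f_i)=\partial_{i,w}\log m(\hat F),\qquad \operatorname{Var}(v^\top f_i\mid Y)=v^\top Cv+\partial_{i,w}^2\log m(\hat F).\tag{5}$$
Thus the left side of (4) equals $r\,v^\top Cv+(\Delta_wm/m)(\hat F)$.

### 3.2. Multi-task case: a differential criterion

For $a\in\mathbb R^r$ define the constant-coefficient operator on $\mathbb R^{\mathcal E}$
$$L_a=\sum_i\Big(\sum_{j:\,ij\in\mathcal E}a_j\,\partial_{ij}\Big)^2,\qquad \partial_{ij}=\partial/\partial g_{ij}.$$
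The map $G$ is affine in each column. Hence, for smooth $u$,
$$\Delta_v(u\circ G)(F)=(L_au)(G(F)),\qquad a=F^\top v.\tag{6}$$
Call a positive, locally integrable function $u$ *$\Gamma$-superharmonic* if $L_au\le0$ for all $a$. Differential inequalities are meant in the sense of distributions.

On the set of full-rank matrices, $G$ is a submersion: moving in direction $F(F^\top F)^{-1}H/2$ changes $F^\top F$ to first order by any prescribed symmetric $H$. It also has a smooth full-rank section $S$, meaning $G(S(g))=g$. Indeed, take the square root of the positive definite matrix with entries $g_{ij}$ on the edges, $1+|g|^2$ on the diagonal and zero elsewhere, and pad it with zero rows. In particular, every coupling is locally integrable.

**Lemma 1.** *Let $u$ and $u\circ G$ be locally integrable.*

*(i) If $\Delta_v(u\circ G)\le0$ for all $v$, then $L_au\le0$ for all $a$.*

*(ii) If $\sum_l\Delta_{v_l}(u\circ G)\le0$ for some basis $v_1,\dots,v_N$, then*
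$$\sum_{j:\,ij\in\mathcal E}\partial_{ij}^2u\le0\qquad\text{for every }i.\tag{7}$$

*Proof.* Write $L_au=a^\top Ta$, with $T$ a symmetric matrix of distributions. On the full-rank set, (6) extends by continuity to $\Delta_v(u\circ G)=v^\top F(T\circ G)F^\top v$.

(i) The matrix $F(T\circ G)F^\top$ is a negative semidefinite matrix-valued measure. Multiplying on both sides by the smooth left inverse of $F$ gives $T\circ G\preceq0$. Since $G$ is a surjective submersion, $T\preceq0$.

(ii) Put $B=\sum_lv_lv_l^\top\succ0$. The hypothesis reads $\operatorname{tr}(F^\top BF\,(T\circ G))\le0$. It restricts to any smooth full-rank section $S$, giving $\operatorname{tr}(S^\top BS\,T)\le0$. To see this, take local coordinates $(g,z)$ in which the section is $z=0$, and use product test functions concentrating at $z=0$.

Let $w=S(S^\top S)^{-1}e_i$. This vector is orthogonal to every column of $S$ except the $i$-th, so $S+t\,we_i^\top$ is also a full-rank section for $t>0$. Apply the inequality to it, divide by $t^2$ and let $t\to\infty$. We obtain $(w^\top Bw)T_{ii}\le0$, which is (7). ∎

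**Proposition 1.**

*(a) Every $\Gamma$-superharmonic function is a contractive and harmless coupling. If it is nonconstant, then for $\gamma=0$ the $L^2$ risk of $\tilde F$ is strictly smaller than that of $\hat F$ at every $F$.*

*(b) Every contractive coupling is $\Gamma$-superharmonic.*

*(c) If $\psi$ is harmless, then $\sqrt\psi$ is $\Gamma$-superharmonic.*

*(d) If $\psi$ is $L^2$-harmless, then $\sum_l\Delta_{v_l}\sqrt\pi\le0$ for some basis $(v_l)$, and $u=\sqrt\psi$ satisfies (7).*

*Proof.* (a) The operator $\sum_iL_{e_i}$ is twice the Laplacian, so $\psi$ is superharmonic in the usual sense. Its radial mollifications $\psi_\epsilon$ therefore increase to $\psi$ almost everywhere. Also $\psi$ dominates its Gaussian convolution, so $\psi\ge c\,e^{-|g|^2}$.

By (6), $\pi_\epsilon=\psi_\epsilon\circ G$ satisfies $\Delta_v\pi_\epsilon\le0$ for all $v$. Hence $\pi_\epsilon*\varphi_{tI}\le\pi_\epsilon$ for all $t>0$. By monotone convergence $\pi*\varphi_{tI}\le\pi<\infty$ almost everywhere, so $\psi$ is a coupling. Passing to the limit also gives $\Delta_v\pi\le0$, hence $\Delta_vm\le0$, which is (4).

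By (4), the derivatives in (5) are bounded. For $\gamma=0$, Gaussian integration by parts then shows that the left side of (3) minus the right side equals
$$\mathbb E_F\Big[2\,\frac{\Delta_wm}{m}-\sum_i(\partial_{i,w}\log m)^2\Big]\le0 .$$
If $\psi$ is nonconstant, so is $m$, and the sum over an orthonormal basis of vectors $v$ is strictly negative.

(b) Take $\gamma=0$. Since $\hat F$ and $v$ are arbitrary, (4) gives $\Delta_wm\le0$ for all $w$. As $\sigma\to0$, $m\to\pi$ in $L^1_{\rm loc}$. Apply Lemma 1(i).

(c), (d) Take $\gamma=0$ and put $\ell=\varphi_C*\log m$. Jensen's inequality gives
$$\varphi_{2C}*\log\pi\le\ell\le\log(\varphi_{2C}*\pi).$$
As $\sigma\to0$, $e^{\ell/2}$ thus converges to $\sqrt\pi$ locally in measure and stays bounded in $L^2_{\rm loc}$. So it converges in $L^1_{\rm loc}$.

The risk is finite, so $\nabla\log m(\hat F)$ is square integrable under every $F$. Integration by parts yields, for $w=Cv$,
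$$\partial_{i,w}\ell(F)=\mathbb E_F\,\partial_{i,w}\log m,\qquad \partial^2_{i,w}\ell(F)=\mathbb E_F\big[v^\top(\hat f_i-f_i)\,\partial_{i,w}\log m\big].$$
The left side of (3) minus the right side is therefore
$$2\Delta_w\ell+\sum_i\mathbb E_F(\partial_{i,w}\log m)^2\ \ge\ 2\Delta_w\ell+\sum_i(\partial_{i,w}\ell)^2=4e^{-\ell/2}\Delta_we^{\ell/2}.$$
The direction of $w$ does not depend on $\sigma$. Letting $\sigma\to0$ gives $\Delta_v\sqrt\pi\le0$ for all $v$ in case (c). In case (d) it gives the summed inequality, with $v_l=(\Phi^\top\Phi)^{-1}e_l$. Lemma 1 completes the proof. ∎

So a coupling is contractive exactly when its prior $\pi$ is matrix superharmonic.

### 3.3. Two families of couplings and their Gibbs samplers

The first family is (1) with $\nu(d\lambda)=\lambda^{b-1}e^{-\beta\lambda/2}d\lambda$. Up to a constant,
$$\psi(g)=(|g|^2+\beta)^{-b},\qquad b>0,\ \beta\ge0.\tag{8}$$
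Given $\lambda$ and the other tasks, $f_i$ is Gaussian, and
$$\lambda\mid F\sim\operatorname{Gamma}\big(b,\ (|G(F)|^2+\beta)/2\big).$$
For the complete graph, the update in [1, Eq. (16)] is the case $b=M/2$, $\beta=0$. A proper Gamma hyperprior in that model gives $b>M/2$.

The second family is defined for the complete graph. Let $X=X(g,\delta)$ be the symmetric matrix with off-diagonal entries $g$ and diagonal $\delta\in\mathbb R^r$. For real $k\ge2$ put $p=2k^2+k-2$ and
$$\psi_k(g)=\int_0^\infty\!\!\int_{\mathbb R^r}\det(X^2+\eta^2I)^{-k/2}\,\eta^p\,d\delta\,d\eta.\tag{9}$$
The integrand has the matrix-$t$ form used in [10], here applied to a matrix of inner products.

For integer $k$, the determinant factor is proportional to the integral of $\exp(-\frac12\|XV\|^2-\frac12\eta^2\|V\|^2)$ over $V\in\mathbb R^{r\times k}$, with Frobenius norms. Since $XV$ is affine in $\delta$ and in each $f_i$, all full conditionals are standard.

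**Algorithm 1** (one Gibbs sweep for (9), with $X=X(G(F),\delta)$).

1. Draw the $k$ columns of $V$ independently from $\mathcal N(0,(X^2+\eta^2I)^{-1})$.
2. Draw $\eta^2$ from $\operatorname{Gamma}((p+1)/2,\|V\|^2/2)$.
3. Draw $\delta$ from the Gaussian density proportional to $e^{-\|XV\|^2/2}$.
4. For $i=1,\dots,r$, draw $f_i$ from the Gaussian density proportional to $\mathcal N(f_i;\hat f_i,C)\,e^{-\|XV\|^2/2}$.

## 4. Theoretical analysis of harmless couplings

We address two questions.

**(Q1)** For which graphs does a nonconstant harmless coupling exist?

**(Q2)** How much can it gain when the constraints are true?

### 4.1. A shared weight

Define $W_a:\mathbb R^r\to\mathbb R^{\mathcal E}$ by $(W_a\xi)_{ij}=a_i\xi_j+a_j\xi_i$. Then $L_a$ is the sum of the second derivatives along the vectors $W_ae_i$. Put
$$\tau_a=\operatorname{tr}W_a^\top W_a=\sum_id_ia_i^2,\qquad \frac1{D}=\max_{a,\xi\ne0}\frac{|W_a\xi|^2}{\tau_a|\xi|^2}.\tag{10}$$
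The number $D=D(\Gamma)$ plays the role that the dimension plays in Stein's problem.

**Theorem 1.**

*(a) The function (8) is a contractive coupling if and only if $2b\le D-2$. It is a harmless coupling only if $b\le D-2$.*

*(b) $D>2$ if and only if all degrees are at least three and no component of $\Gamma$ is $K_4$.*

*(c) If $\Gamma$ is $d$-regular with clique number $\omega$, then*
$$D=\frac{d\,\omega}{2(\omega-1)}.$$
*In particular $D(K_r)=r/2$.*

*Proof.* (a) Direct differentiation gives
$$L_a\psi=2b\,(|g|^2+\beta)^{-b-2}\Big[(2b+2)|W_a^\top g|^2-\tau_a(|g|^2+\beta)\Big].$$
By (10), the bracket is nonpositive for all $a$ and $g$ exactly when $2b+2\le D$. Taking $a=e_i$ and $\xi=e_j$ for an edge $ij$ shows that
$$D\le\min_id_i\le M.\tag{11}$$
So $|g|^{-2b}$ is locally integrable in this range, and the case $\beta=0$ follows by monotone convergence. Apply Proposition 1(a)–(c), noting that $\sqrt\psi$ is (8) with $b/2$ in place of $b$.

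(b), (c) We first show, following [11], that some maximizer in (10) is supported on a clique. By rescaling, $1/D$ is the maximum of $|W_a\xi|^2$ subject to $\sum_i(d_ia_i^2+\xi_i^2)=2$. Choose a maximizer whose support $K=\{i:(a_i,\xi_i)\ne0\}$ is as small as possible.

Suppose $i,j\in K$ are distinct and not adjacent. Multiply $(a_i,\xi_i)$ by $\sqrt{t_i}$ and $(a_j,\xi_j)$ by $\sqrt{t_j}$. Both the objective and the constraint are affine in $(t_i,t_j)$. The maximum is thus also attained with $t_i=0$ or $t_j=0$, a contradiction. So $K$ is a clique, of size $q\ge2$.

For vectors supported on $K$, two uses of the Cauchy–Schwarz inequality give
$$|W_a\xi|^2=|a|^2|\xi|^2+(a^\top\xi)^2-2\sum_ia_i^2\xi_i^2\le|a|^2|\xi|^2+\Big(1-\frac2q\Big)(a^\top\xi)^2\le\frac{2(q-1)}q|a|^2|\xi|^2.\tag{12}$$
For $q\ge3$, equality requires $a$ and $\xi$ to be parallel, with $|a_i|$ constant on $K$. At our maximizer,
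$$D\ge\frac q{2(q-1)}\cdot\frac{\sum_id_ia_i^2}{|a|^2}.\tag{13}$$
In the other direction, taking $a=\xi=\mathbf 1_{K'}$ for any clique $K'$ of size $q'\ge2$ gives
$$D\le\frac{\sum_{i\in K'}d_i}{2(q'-1)}.\tag{14}$$
Together, (13) and (14) prove (c).

If some degree is at most two, or some component is $K_4$, then $D\le2$ by (11) or (14). Otherwise $d_i\ge\max(3,q-1)$ on $K$. Then (13) gives $D\ge3$, $9/4$ and $2$ for $q=2,3,4$, and $D\ge q/2$ for $q\ge5$. The value $D=2$ would need $q=4$ and equality in (12). All $a_i$ would then be nonzero on $K$, forcing $d_i=3$ there. So $K$ would be a component equal to $K_4$, which is excluded. ∎

### 4.2. Which graphs admit a harmless coupling

The *3-core* of $\Gamma$ is what remains after vertices of degree at most two are deleted repeatedly. It is the largest subgraph of minimum degree at least three.

**Theorem 2.**

*(a) A nonconstant $L^2$-harmless coupling exists if and only if the 3-core of $\Gamma$ is nonempty. Every $L^2$-harmless coupling depends only on the edges of the 3-core.*

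*(b) One of the shared-weight form (1) exists if and only if all degrees are at least three and no component is $K_4$.*

*(c) None of the independent-weight form (2) exists, for any graph.*

*In the positive cases of (a) and (b), the coupling can be chosen contractive and harmless.*

*Proof.* Throughout the necessity arguments, $\psi$ is $L^2$-harmless and $u=\sqrt\psi$. By Proposition 1(d), $u$ and its mollifications satisfy (7).

*Necessity in (a).* A positive superharmonic function on $\mathbb R$ or $\mathbb R^2$ is constant. Hence, if a mollification of $u$ depends on at most two of the edges at a vertex, it depends on none of them. Repeating this along the deletion process removes every edge outside the 3-core.

*Part (c).* Mollify with a product kernel, obtaining $\prod_eu_e(g_e)$ with smooth positive factors. By (7), $\sum_{e\ni i}u_e''(g_e)/u_e(g_e)\le0$ for every $i$ and all values of the variables. A positive concave function on $\mathbb R$ is constant. So $\sup u_e''/u_e\ge0$, with strict inequality unless $u_e$ is constant. Therefore all the factors are constant.

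*Part (b).* Sufficiency follows from Theorem 1 with $b=(D-2)/2$. For necessity, write $u=h(|g|)$. By (1), $h$ is smooth on $(0,\infty)$. With $\rho=|g|>0$ and $a\neq0$,
$$L_au=\tau_a\Big[\theta\,h''(\rho)+(1-\theta)\frac{h'(\rho)}\rho\Big],\qquad \theta=\frac{|W_a^\top g|^2}{\tau_a\rho^2}\le\frac1D.\tag{15}$$
If some degree is at most two, then $u$ is independent of some edge by (a). Being radial, it is constant.

Suppose instead that a component $K$ equals $K_4$. Take $F=f\mathbf 1_K^\top$ with $f\ne0$, so that these four tasks coincide and the others vanish. Then $g=G(F)$ equals $|f|^2$ on the six edges of $K$, and each $a=F^\top v_l$ is a multiple of $\mathbf 1_K$. At least one of them is nonzero, and for these $\theta=36/(12\cdot6)=1/2$. Proposition 1(d), (6) and (15) give $h''+h'/\rho\le0$ for every $\rho>0$. So $h$ is a positive concave function of $\log\rho\in\mathbb R$, and is constant.

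*Sufficiency in (a).* It suffices to construct a coupling that depends on the edges of one component of the 3-core. Part (b) does this unless the component is $K_4$. For $K_4$, consider
$$\ell(g)=\log|g|+\epsilon P(g),\qquad P(g)=\sum_e\Big(\frac{g_e^2}{|g|^2}-\frac16\Big)^2 .$$
Since $D=2$, (15) gives $L_a\log|g|=\tau_a(1-2\theta)/|g|^2\ge0$. Equality requires $g$ to be parallel to $W_a\xi$ for a pair that is extremal in (12). In that case all $|g_e|$ are equal.

At such a point, the Hessian of $P$ is positive semidefinite and its kernel is spanned by $g$. The vectors $W_ae_i$ are nonzero and supported on three edges, so they are not parallel to $g$. Hence $L_aP>0$ there.

By compactness and homogeneity, for small $\epsilon>0$ there is $c>0$ with $L_a\ell\ge c|a|^2/|g|^2$ for all $a$ and all $g\ne0$. For small $s>0$, $\psi=e^{-s\ell}$ then satisfies
$$L_a\psi=s\psi\,\big(s|W_a^\top\nabla\ell|^2-L_a\ell\big)\le0\qquad(g\neq0).$$
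This function is homogeneous of degree $-s$ with $s+2<6$, so the inequality holds across the origin as well. Proposition 1(a) applies. ∎

### 4.3. The gain when the constraints hold

Take $\gamma=0$, and measure the error at the inputs by
$$\operatorname{Err}(F)=\sigma^{-2}\,\mathbb E_F\sum_{i,l}\big(\tilde f_i(x_l)-f_i(x_l)\big)^2 .$$
For single-task least squares this quantity equals $Nr$. Near a full-rank $F_0$ with $G(F_0)=0$, the constraints define a manifold of codimension $M$. Imposing them exactly thus saves $M$ degrees of freedom at small noise.

Say that $\psi$ has *order* $s\ge0$ if $\psi(tg)=t^{-s}\psi(g)$ for all $t>0$. For a contractive coupling, the order is exactly the saving.

**Theorem 3.** *Let $\psi$ be a coupling of order $s$, and let $F_0$ have full rank and $G(F_0)=0$. Then $\liminf_{\sigma\to0}\operatorname{Err}(F_0)\ge Nr-s$. If $\psi$ is contractive, then $\operatorname{Err}(F_0)\to Nr-s$.*

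*Proof.* Substitute $F=F_0+\sigma(\Phi^\top\Phi)^{-1/2}\Theta$, and put
$$\pi_\sigma(\Theta)=\sigma^s\pi(F)=\psi(G(F)/\sigma),\qquad m_\sigma=\pi_\sigma*\varphi_I .$$
By (5), $\operatorname{Err}(F_0)=\mathbb E|\Xi+\nabla\log m_\sigma(\Xi)|^2$, where $\Xi$ is standard Gaussian.

As $\sigma\to0$, the maps $\Theta\mapsto G(F)/\sigma$ converge smoothly on compact sets to a linear surjection $A$. Hence $\pi_\sigma\to\pi_0=\psi\circ A$ in $L^1_{\rm loc}$.

Moreover $\int_{|F-F_0|\le\rho}\pi\le c\rho^{Nr-s}$ for all $\rho>0$. For small $\rho$ this follows from the submersion property and the homogeneity of $\psi$. For large $\rho$ it follows because $\pi$ is homogeneous of degree $-2s$. Thus $\int_{|\Theta|\le\rho}\pi_\sigma\le c\rho^{Nr-s}$ uniformly in $\sigma$. It follows that $\nabla\log m_\sigma\to h=\nabla\log m_0$ pointwise, where $m_0=\pi_0*\varphi_I$.

By homogeneity, $(\pi_0*\varphi_{tI})(\Theta)=t^{-s/2}m_0(\Theta/\sqrt t)$. The heat equation at $t=1$ reads $\Delta m_0+\Theta\cdot\nabla m_0+sm_0=0$, that is,
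$$\operatorname{div}h+|h|^2+\Theta\cdot h=-s .$$
If $h(\Xi)$ is square integrable, then $\mathbb E\operatorname{div}h=\mathbb E\,\Xi\cdot h$, and so $\mathbb E|\Xi+h|^2=Nr-s$. Otherwise this expectation is infinite. Fatou's lemma gives the first claim.

If $\psi$ is contractive, (4) gives $|\nabla\log m_\sigma|^2\le Nr$. Dominated convergence gives the second claim. ∎

### 4.4. The largest order for mutual orthogonality

**Theorem 4.** *Let $\Gamma=K_r$ with $r\ge3$.*

*(a) If $k\ge2$ and $s=(k-1)(r-1)-2k^2>0$, then $\psi_k$ in (9) is a contractive coupling of order $s$. For $r\ge10$, the choice $k=(r-1)/4$ gives $s=(r-1)(r-9)/8$.*

*(b) A contractive coupling of order $s$ has $s\le(r-1)^2/8$. A harmless coupling of order $s$ has $s\le(r-1)^2/4<M/2$.*

By Theorem 3, the largest saving of a homogeneous contractive coupling is therefore $M/4+O(r)$. Rounding $k$ to the nearest integer, as Algorithm 1 requires, costs at most $1/2$.

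In both parts of the proof, $\bar L_a$ denotes the sum of the second derivatives along $ae_i^\top+e_ia^\top$, $i=1,\dots,r$, on the space of symmetric matrices. It agrees with $L_a$ on functions that do not depend on the diagonal. It is unchanged if $(e_i)$ is replaced by another orthonormal basis.

*Proof of (a).* Put $u=|\det(X-\mathrm i\eta I)|^{-k}$ and $U(g,\eta)=\int u\,d\delta$, so that $\psi_k=\int_0^\infty U\eta^p\,d\eta$. Note that $r(1-k)+p=-s-1$. Rescaling $(\delta,\eta)$ shows that $\psi_k$ has order $s$.

*Step 1: large $\eta$.* By the Schur complement formula, $\det(X-\mathrm i\eta I)$ is its leading principal minor of size $r-1$ times $\delta_r-z_0$. Here $z_0$ does not depend on $\delta_r$, and $\operatorname{Im}z_0\ge\eta$. Integrating over $\delta_r,\dots,\delta_1$ in turn gives
$$U(g,\eta)\le c\,\eta^{r(1-k)}.\tag{16}$$
Since $s>0$, the integral defining $\psi_k$ converges at infinity, uniformly in $g$.

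*Step 2: small $\eta$.* Let $\eta\le1$ and $|g|\le1$. The off-diagonal part of $X$ then has norm at most $\sqrt2$. Split the $\delta$-integral according to the set $B=\{i:|\delta_i|>3\}$. The block $X_{BB}-\mathrm i\eta I$ has determinant of modulus at least $2^{-r}\prod_{i\in B}|\delta_i|$, and its inverse has norm at most $2/3$.

Its Schur complement has the form $Z-\mathrm iT$, with $Z,T$ real symmetric, $\|Z\|\le6$ and $T\succeq\eta I$. When the other entries are fixed, $Z$ is a translate of the complementary principal block of $X$. We have
$$|\det(Z-\mathrm iT)|\ge|\det(Z-\mathrm i\eta I)|.$$
Indeed, along $T_t=\eta I+t(T-\eta I)$, the derivative of $\log|\det(Z-\mathrm iT_t)|$ is $\operatorname{tr}[(T-\eta I)\operatorname{Im}(Z-\mathrm iT_t)^{-1}]\ge0$.

Apply Weyl's integration formula, ordering the eigenvalues of $Z$ by modulus to bound the Vandermonde factor:
$$\int_{\|Z\|\le6}|\det(Z-\mathrm i\eta I)|^{-k}dZ\le c\prod_{j=1}^{r-|B|}\int_0^6\frac{t^{j-1}\,dt}{(t^2+\eta^2)^{k/2}}\le c\,\eta^{-k^2}.$$
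The last step holds because the factors with $j>k$ are bounded and the others are at most $c\eta^{-k}$. The remaining integrations converge since $k>1$. Thus $\int_{|g|\le1}U\,dg\le c\eta^{-k^2}$. As $p>k^2$, $\psi_k$ is integrable on the unit ball. By homogeneity it is locally integrable.

*Step 3: the differential inequality.* Extend $u$ to $u=|\det(X-zI)|^{-k}$ with $z=x+\mathrm i\eta$. Let $R=(X-zI)^{-1}$ and $\varrho=a^\top Ra$. Along $ae_i^\top+e_ia^\top$, the first and second derivatives of $\log\det(X-zI)$ are $2(Ra)_i$ and $-2(Ra)_i^2-2\varrho R_{ii}$. Therefore
$$\bar L_au=u\Big[4k^2|\operatorname{Re}Ra|^2+2k\operatorname{Re}(a^\top R^2a)+2k\operatorname{Re}(\varrho\operatorname{tr}R)\Big].$$
With $\partial_z=(\partial_x-\mathrm i\partial_\eta)/2$, we have $\partial_zu=\frac k2u\operatorname{tr}R$ and $\partial_z\varrho=a^\top R^2a$. This lets us absorb the trace term in a derivative:
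$$\bar L_au=u\Big[4k^2|\operatorname{Re}Ra|^2+(2k-4)\operatorname{Re}(a^\top R^2a)\Big]+4\operatorname{Re}\partial_z(\varrho u).$$
Since $k\ge2$, the bracket is at most $(4k^2+2k-4)|Ra|^2=2p|Ra|^2$. Since $\operatorname{Im}\varrho=\eta|Ra|^2$, the last term equals $2\partial_x(u\operatorname{Re}\varrho)+2\partial_\eta(\eta\,u|Ra|^2)$.

Set $x=0$ and integrate over $\delta$. Derivatives of $u$ of order $j$ are bounded by $cu\eta^{-j}$, which justifies differentiation under the integral. Derivatives along diagonal matrices, including $\partial_x$, integrate to zero. With $Q(g,\eta)=\int u|Ra|^2d\delta\ge0$, we get
$$\eta^pL_aU\le2\,\partial_\eta(\eta^{p+1}Q).$$
By (16), $\eta^{p+1}Q=O(\eta^{-s-2})$. Hence, for every $\epsilon>0$,
$$L_a\int_\epsilon^\infty U\eta^p\,d\eta\le-2\epsilon^{p+1}Q(g,\epsilon)\le0 .$$
Letting $\epsilon\to0$ shows that $\psi_k$ is $\Gamma$-superharmonic. Proposition 1(a) applies. ∎

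*Proof of (b).* By Proposition 1(b) and (c), it suffices to show that a $\Gamma$-superharmonic function of order $s$ has $s\le(r-1)^2/8$. The obstruction comes from matrices with one eigenvalue far from the others.

*Step 1: reduction to eigenvalues.* Regard the function as defined on symmetric matrices, independent of the diagonal. Orthogonal conjugation permutes the operators $\bar L_a$. Its average over conjugations therefore satisfies the same inequalities. The average is a positive function $h$ of the eigenvalues $\mu_1>\dots>\mu_r$. It is homogeneous of degree $-s$ and invariant under common shifts of the $\mu_j$.

As in Lemma 1(i), the inequalities persist when $a$ depends smoothly on the matrix. Take for $a$ a unit eigenvector of $\mu_1$, and evaluate $\bar L_a$ in the eigenbasis. Second-order perturbation of the eigenvalues gives
$$2\,\partial_1^2h+\sum_{j\ge2}\frac{\partial_1h-\partial_jh}{\mu_1-\mu_j}\le0.\tag{17}$$

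*Step 2: change of variables.* Put
$$t=\log\frac{\mu_1-\mu_2}{\mu_2-\mu_r},\qquad \zeta_j=\frac{\mu_2-\mu_j}{\mu_2-\mu_r},\qquad q_j=\frac1{1+e^{-t}\zeta_j}\qquad(j\ge2).$$
Then $0=\zeta_2<\dots<\zeta_r=1$ and $h=(\mu_2-\mu_r)^{-s}H(t,\zeta)$. Multiplied by $(\mu_1-\mu_2)^2(\mu_2-\mu_r)^s$, inequality (17) becomes
$$2H_{tt}+\Big(q_r-1+\sum_{j\ge2}q_j\Big)H_t+s\,q_rH+\sum_{j=3}^{r-1}\zeta_j(q_r-q_j)H_{\zeta_j}\le0.\tag{18}$$
For $t>0$, the coefficients of $H_t$ and $H$ are $r-1+O(e^{-t})$ and $s+O(e^{-t})$. Their derivatives are $O(e^{-t})$.

Let $J=\prod_{2\le i<j\le r}(\zeta_j-\zeta_i)$. By Weyl's formula, $HJ$ is integrable over every set on which $t$ is bounded. The coefficient $\zeta_j(q_r-q_j)$ is the same function of $\zeta_j$ for all $j$. This function vanishes at $0$ and $1$ and has Lipschitz constant $O(e^{-t})$. So the vector field in the last term of (18) has divergence $O(e^{-t})$, and the derivative of $J$ along it is $O(e^{-t})J$.

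Test (18) against $\vartheta(t)J\chi(J/\epsilon)$. Here $\vartheta\ge0$ is $C^2$ with compact support in $t>0$, and $\chi$ is a smooth cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Integrating by parts and letting $\epsilon\to0$ gives
$$\iint HJ\,\big(2\vartheta''-(r-1)\vartheta'+s\vartheta\big)\le c\iint HJ\,e^{-t}(\vartheta+|\vartheta'|),\tag{19}$$
with $c$ independent of $\vartheta$.

*Step 3: an oscillating test function.* Suppose $s=(r-1)^2/8+18\alpha^2$ with $\alpha>0$. On a half-period where $\sin\alpha t\ge0$, let $\vartheta=e^{(r-1)t/4}\sin^3\alpha t$, and let $\vartheta=0$ elsewhere. On that half-period,
$$2\vartheta''-(r-1)\vartheta'+s\vartheta=12\alpha^2e^{(r-1)t/4}\sin\alpha t\ \ge\ c'(\vartheta+|\vartheta'|),$$
where $c'>0$ does not depend on which half-period is chosen. Choosing one far enough to the right contradicts (19), because $H>0$. ∎

## 5. Examples

The numbers in this section are values of the formulas above. No simulation is involved.

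### 5.1. Mutual orthogonality

Table 1 includes $r=20$, the number of tasks in the first three experiments of [1]. The savings are small-noise limits at nonzero, mutually orthogonal tasks, with $\gamma=0$.

**Table 1.** Shape parameters and degrees of freedom saved.

| | $r=5$ | $r=20$ | $r=100$ |
|---|---|---|---|
| Saving of exact constraints, $M$ | 10 | 190 | 4950 |
| Shape in [1, Eq. (16)], $M/2$ | 5 | 95 | 2475 |
| Largest contractive shape, $r/4-1$ | 0.25 | 4 | 24 |
| Saving with that shape and $\beta=0$ | 0.5 | 8 | 48 |
| Saving of Algorithm 1 | – | 26 ($k=5$) | 1126 ($k=25$) |
| Bound for homogeneous contractive couplings | 2 | 45.125 | 1225.125 |

With $b=M/2$ and $\beta=0$, the function (8) is not locally integrable. The posterior in our model is then improper, although all its full conditionals are proper, as in the phenomenon studied in [12]. A proper Gamma hyperprior repairs this. By Theorem 1(a), however, the resulting coupling is not harmless, because $b>M/2>r/2-2$.

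### 5.2. Partial orthogonality

Trees, cycles and finite square grids have an empty 3-core. On these graphs every nonconstant coupling increases the $L^2$ risk for some tasks and some noise level, however many constraints there are.

Among cubic graphs, $D=3$ for the cube and the Petersen graph, $D=9/4$ for the triangular prism, and $D=2$ for $K_4$. So $K_4$ is the only connected cubic graph for which a shared weight cannot be made harmless. Four mutually orthogonal tasks need a different penalty, such as the one in the proof of Theorem 2.

## 6. Conclusions

For tasks with common inputs and known Gaussian noise, whether orthogonality can be promoted without losing to least squares is decided by the constraint graph. General couplings need a nonempty 3-core. A shared weight needs minimum degree three and no $K_4$ component. Independent weights never suffice. The couplings we construct also satisfy the posterior inequality (4) for every value of the smoothness parameter.

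For mutual orthogonality and many tasks, the best homogeneous contractive couplings obtain a quarter of the small-noise benefit of exact constraints. For homogeneous couplings that are only required to be harmless, we have shown that the best fraction lies asymptotically between a quarter and a half. Its exact value remains open, as does the extension to an estimated noise variance.
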